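\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title[Averaging without integrability]{Averaging without integrability: planar multiscale Langevin integrators and diffusions on trees of invariant curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

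\begin{abstract}
Multiscale integrators for irreversible Langevin samplers alternate a conservative step with a small diffusive step. They are known to converge to a diffusion on a graph when the conservative step is accurate enough to be treated as an integrable flow. We allow that step to be any area-preserving $C^1$ diffeomorphism of the plane whose periodic points have zero area, with no integrability or ergodicity assumption. We prove that the chain, stopped on leaving a smooth Jordan domain and projected onto a canonical tree, converges from every initial point to a reversible diffusion. Lengths in the tree are conformal moduli of families of invariant curves. Under an additional confinement condition at infinity, the invariant measure converges in total variation to a Gibbs measure whose potential is continuous, independent of the temperature, and exactly conserved by the map. For analytic confining Morse potentials with a saddle and consistent area-preserving steps, the classical stopped diffusion on the graph is recovered with no lower bound on the diffusive step.
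\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the long time behavior of split-step integrators for Langevin dynamics with a strong irreversible drift. Such a drift improves sampling \cite{HHS,RS}. As its amplitude $1/\varepsilon$ grows, the dynamics in the plane averages to the Freidlin--Wentzell diffusion on the graph of connected components of the level sets of the potential $U$ \cite[Chapter 8]{FW}. The equation also becomes stiff, so one needs to know what a stable discretization samples.

Lu and Spiliopoulos \cite{LS}, building on \cite{TOM}, studied a scheme that advances the fast flow by a time $h$ and the reversible dynamics by a time $\delta$. They obtained the diffusion on the graph in the regime $h^{3/2}\ll\delta\ll h\ll1$. The lower bound on $\delta$ makes the error of the fast step negligible, so that the scheme can be compared with an integrable flow. But the effective amplitude of the drift is $h/\delta$, and the strong drift limit of a given fast integrator is $\delta\to0$ with $h$ fixed. In that limit the fast dynamics is the numerical map itself. Even an area-preserving integrator typically has invariant circles, nested island chains and chaotic layers, and its modified Hamiltonian is only a formal series \cite[Chapter IX]{HLW}. There is then no evident slow variable, and the ergodic hypotheses of averaging theory are not available.

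Our main result is an averaging principle for this situation. The only assumption on the area-preserving diffeomorphism $F$ is that its periodic points have zero area. This holds for every real analytic $F$ of which no iterate is the identity. To $F$ and a smooth Jordan domain we attach a tree $\Gamma$, which may be infinite or may reduce to a point. We prove the following.
\begin{itemize}
\item The $F$-invariant Sobolev functions form a Sobolev space on $\Gamma$. Its length measure is given by conformal moduli of invariant curves (Theorem~\ref{T:tree}).
\item The stopped chain, projected onto $\Gamma$, converges from every initial point to a reversible diffusion. The slow drift need not be a gradient (Theorem~\ref{T:process}).
\item Under a confinement condition at infinity, the invariant density at temperature $\beta$ converges in $L^1$ to a multiple of $e^{-V/\beta}$. Here $V$ is a continuous first integral of $F$, independent of $\beta$, obtained by a least squares fit of $-\nabla V$ to the slow drift (Theorem~\ref{T:gibbs}).
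\item For an analytic confining Morse potential with a saddle, a consistent area-preserving integrator yields the stopped Freidlin--Wentzell diffusion whenever $\delta\ll h\ll1$ (Theorem~\ref{T:graph}).
\end{itemize}
Thus the tree structure and the Gibbs form of the averaged dynamics do not depend on integrability. The reason is a rigidity property. By recurrence, any two invariant Sobolev functions have parallel gradients, and planar topology turns this into a tree.

Earlier averaging theorems on graphs start from a known decomposition of the fast dynamics. This is the case for planar Hamiltonian flows \cite{FW,BR,BvR}, for fast diffusions with a conservation law \cite{FWe}, and for flows on the torus with one ergodic component, which becomes a vertex with delay \cite{DK}. The recent asymptotic-preserving analysis \cite{CLS} uses the exact advection--diffusion semigroup of an integrable flow. The principle that only $H^1$ first integrals or eigenfunctions survive a strong drift is due to \cite{BHN,CKRZ}, and to \cite{KSZ} for time-periodic flows. Dirichlet forms were applied to averaging in \cite{BvR}. We use both ideas, together with the decomposition of planar sets of finite perimeter \cite{ACMM} and the resistance description of diffusions on trees \cite{Ki,AEW}. In the physics literature, mixed phase spaces have been studied through tree models of transport \cite{MO}, stationary states of driven systems \cite{KW}, and computed advection--diffusion spectra \cite{ASP}. We know of no earlier theorem that identifies the limiting process or invariant measure for a general area-preserving map.

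Our results are two-dimensional, give no rate, and require the fast step to preserve area, which the explicit Euler step of \cite{LS} does not. It would be interesting to find rates, which should reflect transport through partial barriers, and to treat Hamiltonian flows with two degrees of freedom.

Section~\ref{S:scheme} introduces the scheme and the hypotheses, and Section~\ref{S:examples} checks them in examples. The tree and the limiting process are constructed in Section~\ref{S:averaging}. Section~\ref{S:analysis} contains the convergence theorems and their proofs.

\section{Area-preserving integrators for irreversible Langevin sampling}\label{S:scheme}

The irreversible Langevin sampler in the plane is
\begin{equation}\label{eq:sde}
dZ_t=\Bigl[-\nabla U(Z_t)+\frac1\varepsilon J\nabla U(Z_t)\Bigr]dt+\sqrt{2\beta}\,dB_t,
\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\end{equation}
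where $\beta>0$ is the temperature. The scheme of \cite{LS} takes an Euler--Maruyama step of length $\tau$ for \eqref{eq:sde}, and then one of length $\delta-\tau$ without the stiff term. If $h=\tau/\varepsilon$ is fixed and $\varepsilon\to0$, the first step reduces to $z\mapsto z+hJ\nabla U(z)$. We replace this map by an area-preserving map $F$, as is natural in a splitting scheme (compare \cite{DPZ}). We also allow a general drift $b$ in place of $-\nabla U$. The chain is
\begin{equation}\label{eq:chain}
Z_{n+1}=F(Z_n)+\delta\,b(F(Z_n))+\sqrt{2\beta\delta}\,\xi_n ,
\end{equation}
with independent standard normal vectors $\xi_n$.

\begin{condition}\label{C:local}
The map $F$ is a $C^1$ diffeomorphism of $\RR^2$ that preserves Lebesgue measure, and $b$ is $C^1$. The set $\Omega$ is the interior of a smooth Jordan curve. The periodic points of $F$ in $\Omega$ have measure zero.
\end{condition}

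The \emph{stopped chain} is \eqref{eq:chain} frozen at the first $n$ with $Z_n\notin\Omega$. The domain need not be invariant. Some hypothesis on periodic points is necessary, since for $F=\mathrm{id}$ the limit is a two-dimensional diffusion. For the invariant measure we use the chain without stopping and assume more.

\begin{condition}\label{C:global}
Condition~\ref{C:local} holds for every $\Omega$, and $b$ has bounded derivative. There is a smooth $W\ge0$ with bounded Hessian such that $W\circ F=W$, $W(z)\to\infty$ as $|z|\to\infty$, and $b\cdot\nabla W\le C-c|z|^2$ for some $c,C>0$.
\end{condition}

The function $W$ may be constant on an arbitrarily large compact set, so its existence restricts $F$ only near infinity.

Throughout, $\|\cdot\|$ is the norm of $L^2(\RR^2)$, $|S|$ is the area of $S$, and $\ell$ is one-dimensional Hausdorff measure. Functions on $\Omega$ are extended by zero. The constant $C$ may change from line to line.

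\section{Examples}\label{S:examples}

Suppose that $F$ is analytic on a connected invariant open set containing a hyperbolic fixed point. Then no iterate of $F$ is the identity there, so each equation $F^n(z)=z$ defines a null subset of that set.

First take the double well $U(x,y)=\frac14(x^2-1)^2+y^2$ used in \cite{LS}. The symplectic Euler step for $J\nabla U$ is the cubic H\'enon map
\[
F(x,y)=(x+2h\tilde y,\ \tilde y),\qquad \tilde y=y-h(x^3-x).
\]
The origin is fixed and $\operatorname{tr}DF(0)=2+2h^2>2$. Hence Condition~\ref{C:local} holds for every $h>0$ and every $\Omega$. The proof of Theorem~\ref{T:graph} shows that the tree is not a point if $\Omega$ is a large sublevel set of $U$ and $h$ is small.

Next let $P$ be a polynomial, and set
\[
U(z)=\tfrac12|z|^2+P(z)e^{-1/(a^2-|z|^2)}\mathbf 1_{\{|z|<a\}}.
\]
Assume that $U$ has a nondegenerate saddle. Let $b=-\nabla U$, and let
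\[
F=(\mathrm{id}+\tfrac h2J\nabla U)\circ(\mathrm{id}-\tfrac h2J\nabla U)^{-1}
\]
be the implicit midpoint step, with $h>0$ rational and $h\|D^2U\|_\infty<2$. This map is analytic in the invariant disc of radius $a(1+h^2/4)^{1/2}$, where the saddle is a hyperbolic fixed point. Outside the disc it is a rotation through $2\arctan(h/2)$. This angle is an irrational multiple of $\pi$, because the only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$. So Condition~\ref{C:global} holds, with $W$ radial, constant on the disc, and equal to $|z|^2$ far away.

\section{The averaging problem}\label{S:averaging}

Assume Condition~\ref{C:local} throughout this section. The slow variables are the elements of
\[
\cH=\{f\in H^1_0(\Omega): f\circ F=f\text{ a.e. in }\RR^2\},\qquad \cA=\cH\cap C(\RR^2).
\]
The space $\cH$ is a Hilbert space for $\cE(f,g)=\int\nabla f\cdot\nabla g\,dz$, and $\cA$ is an algebra. We write $\cE(f)=\cE(f,f)$.

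Identify two points when all functions in $\cA$ agree at them, and let $Q:\RR^2\to\Gamma$ be the quotient map. Concretely, $Q=(g_j)_{j\ge1}$ for a sequence $(g_j)$ that is uniformly dense in $\cA$, and $\Gamma=Q(\overline\Omega)\subset\RR^{\mathbb N}$. Thus $\Gamma$ is compact, connected and metrizable, and $Q\circ F=Q$. The complement of $\Omega$ is mapped to one point $o$, the \emph{root}. We identify a function $f$ on $\Gamma$ with $f\circ Q$. Let $m$ be the image under $Q$ of Lebesgue measure on $\Omega$.

We recall some topology from \cite[Chapter X]{Na}. A compact connected metric space is a \emph{dendrite} if and only if any two distinct points are separated by a third. In a dendrite, $x$ and $y$ are joined by a unique arc $[x,y]$, whose diameter tends to zero as $y\to x$. The map $\pi_I$ that sends a point to its first point of entry into an arc $I$ is continuous, and is locally constant off $I$.

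Once $\Gamma$ is known to be a dendrite, we write $x\preceq y$ if $x\in[o,y]$, and put
\[
x\wedge y=\pi_{[o,y]}(x),\qquad \Gamma^\circ=\{o\}\cup\bigcup_{y\in\Gamma}[o,y),\qquad S_x=Q^{-1}\{y:x\preceq y\}.
\]
For $x\ne o$, the set $S_x$ is a compact invariant subset of $\Omega$. If $x\prec y$, then $\{p:x\prec p\wedge y\}$ is open and nonempty. It follows that $S_x$ has interior points for $x\in\Gamma^\circ$. Using a countable dense subset of $\Gamma$, it also follows that $\Gamma^\circ$ is an increasing union of \emph{finite subtrees} $\Lambda_n$, meaning finite unions of arcs $[o,y]$ with $y\in\Gamma^\circ$.

\begin{theorem}\label{T:tree}
Under Condition~\ref{C:local}, $\Gamma$ is a dendrite, possibly a point, and $\cA$ is dense in $\cH$. There is a nonatomic measure $\lambda$, carried by $\Gamma^\circ$, with $0<\lambda([x,y])<\infty$ for $x\prec y\in\Gamma^\circ$, such that the following hold.
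\begin{enumerate}
\item A function $f\in C(\Gamma)$ belongs to $\cA$ if and only if there is $f'\in L^2(\lambda)$ with $f(y)=\int_{[o,y]}f'\,d\lambda$ for all $y\in\Gamma^\circ$. The map $f\mapsto f'$ extends to a unitary map of $\cH$ onto $L^2(\lambda)$, and
\begin{equation}\label{eq:energy}
Q_*(|\nabla f|^2dz)=(f')^2\lambda,\qquad f\in\cH.
\end{equation}
\item If $f\in\cH$ and $|f'(x)|\le C|S_x|$ for $\lambda$-almost every $x$, then $f\in\cA$.
\item For $y\in\Gamma^\circ\setminus\{o\}$, we have $\lambda([o,y])=\inf\int\rho^2dz$. The infimum is over Borel functions $\rho\ge0$ such that $\int_{\partial^*S}\rho\,d\ell\ge1$ for every invariant set $S$ of finite perimeter with $S_y\subset S\subset\Omega$.
\end{enumerate}
\end{theorem}

Here $\partial^*S$ is the reduced boundary. We will see that it is, up to length zero, a countable union of periodic Jordan curves. So (3) says that length in the tree is the conformal modulus of a family of invariant systems of curves. On the other hand, $Q$ is continuous and invariant. It therefore collapses to a point the closure of any orbit, the support of any ergodic measure, and the closure of the stable and unstable manifolds of any hyperbolic periodic orbit.

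\subsection{Level curves of invariant functions}

We use standard facts on Sobolev functions and sets of finite perimeter from \cite{AFP}.

\begin{lemma}\label{L:parallel}
Let $f\in\cH$, and let $g\in H^1_{\rm loc}(\RR^2)$ be invariant. Then $\det(\nabla f,\nabla g)=0$ almost everywhere. If $g$ is also locally bounded, then $g\nabla f=\nabla k$ for some $k\in\cH$.
\end{lemma}

\begin{proof}
Suppose that the determinant is nonzero on a set of positive measure. Up to a null set, this set lies in $\{f\neq0\}$, which is invariant and has finite measure. Outside a subset of $\Omega$ of arbitrarily small measure, $(f,g)$ and its gradient agree with a $C^1$ map and its gradient. By the inverse function theorem, $(f,g)$ is injective on some $A\subset\{f\ne0\}\cap\Omega$ with $|A|>0$. By Poincar\'e recurrence, almost every $z\in A$ has an iterate $F^nz\in A$ with $n\ge1$. Invariance gives $(f,g)(F^nz)=(f,g)(z)$, so $F^nz=z$. This contradicts Condition~\ref{C:local}.

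If $g$ is locally bounded, the $L^2$ field $g\nabla f$ therefore has zero curl, and equals $\nabla k$ for some $k\in H^1_{\rm loc}$. The function $k$ is constant on the connected exterior of $\Omega$, so we may take $k\in H^1_0(\Omega)$. The chain rule gives $\nabla(k\circ F)=g\nabla(f\circ F)=\nabla k$. Both functions have compact support, hence $k\circ F=k$.
\end{proof}

We need the following results of \cite{ACMM}, in which sets are taken up to null sets. A set of finite perimeter is \emph{indecomposable} if it cannot be split into two nonnull parts whose perimeters add up to its own. A bounded set $E\subset\RR^2$ of finite perimeter has a unique decomposition into countably many maximal indecomposable subsets, its components. Each indecomposable subset lies in one of them. The \emph{holes} of a component are the bounded components of its complement, and its \emph{saturation} is its union with its holes. Saturation preserves inclusion. Holes and saturations are Jordan domains with rectifiable boundary. Let $\cD(E)$ be the family of all these open domains, with $s_D=1$ for saturations and $s_D=-1$ for holes. Then
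\begin{equation}\label{eq:acmm}
\mathbf 1_E=\sum_{D\in\cD(E)}s_D\mathbf 1_D\quad\text{a.e.},\qquad |\nabla\mathbf 1_E|=\sum_{D\in\cD(E)}\ell|_{\partial D}.
\end{equation}

A Jordan domain is the interior of its closure, so inclusions up to null sets between such domains are true inclusions. By the isoperimetric inequality, only finitely many $D\in\cD(E)$ have area above a given positive number. A $C^1$ diffeomorphism preserves essential boundaries and sets of length zero, and hence indecomposability. Consequently, if $E$ is invariant under an area-preserving diffeomorphism, that map permutes $\cD(E)$, preserves signs, and has finite orbits in $\cD(E)$. It also permutes the components of $E$ with finite orbits.

For $f\in H^1_0(\Omega)$, fix Borel representatives of $f$ and $\nabla f$, choosing $f$ continuous if possible. Put $E_t=\{f>t\}$ for $t>0$ and $E_t=\{f<t\}$ for $t<0$. The coarea formula reads
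\begin{equation}\label{eq:coarea}
\int\rho\,|\nabla f|\,dz=\int_\RR\ \sum_{D\in\cD(E_t)}\int_{\partial D}\rho\,d\ell\,dt\qquad\text{for Borel }\rho\ge0.
\end{equation}

\begin{lemma}\label{L:levels}
Let $f\in H^1_0(\Omega)$. For almost every $t\ne0$, called a good level, $E_t$ has finite perimeter and every $D\in\cD(E_t)$ has the following properties.
\begin{enumerate}
\item[(a)] For all $w\in C^1(\RR^2)$,
\[
\sup_{\partial D}|w-t|\le\int_{\partial D}\Bigl(|\nabla w-\nabla f|+\frac{|w-f|}{\ell(\partial D)}\Bigr)d\ell .
\]
\item[(b)] We have $\overline D\subset\Omega$, and $\partial D$ is disjoint from the curves of every other good level. If $f$ is continuous, then $f=t$ on $\partial D$.
\item[(c)] If $f\in\cH$, then every $g\in\cA$ is constant on $\partial D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:coarea} to the indicator of the set where $f$ is not approximately differentiable with gradient $\nabla f\ne0$. For almost every $t$, this set meets $\partial^*E_t$ in length zero. At the other points of $\partial^*E_t$ we have $f=t$, and $\nabla f$ is normal to $\partial^*E_t$. Thus $f=t$ and $\nabla f$ is normal to $\partial D$ at $\ell$-almost every point of $\partial D$. Bounding $|w-t|$ by its mean plus the integral of the absolute tangential derivative gives (a). The last claim of (b) also follows.

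The rest is Fuglede's argument \cite{Fu}. Take $w_j\in C_c^\infty(\Omega)$ with $\sum_j\|w_j-f\|_{H^1}<\infty$. Apply \eqref{eq:coarea} to
\[
\rho=\sum_j\bigl(|w_j-f|+|\nabla w_j-\nabla f|\bigr)\in L^2 .
\]
By (a), for almost every $t$ we have $w_j\to t$ uniformly on each $\partial D$. Hence curves of different levels are disjoint. Also $\partial D\subset\Omega$, because $t\neq0$. Since $\Omega$ is simply connected, $\overline D\subset\Omega$.

For (c), Lemma~\ref{L:parallel} and \eqref{eq:coarea} show that, for almost every $t$, $\nabla g$ is normal to each $\partial D$ almost everywhere. Take smooth $v_j\to g$ uniformly, with $\sum_j\|\nabla v_j-\nabla g\|<\infty$. The oscillation of $v_j$ on $\partial D$ is at most $\int_{\partial D}|\nabla v_j-\nabla g|\,d\ell$, which tends to zero for almost every $t$ as before. It suffices to do this for a countable uniformly dense set of $g\in\cA$.
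\end{proof}

We also use an elementary extension property. Let $v\in C(\RR^2)$ vanish outside an open set $O$, with $v\in H^1_{\rm loc}(O)$ and $\nabla v\in L^2(O)$. Then
\begin{equation}\label{eq:extend}
v\in H^1_{\rm loc}(\RR^2),\qquad\nabla v=0\ \text{ a.e. outside }O.
\end{equation}
Indeed, $\operatorname{sgn}(v)(|v|-\eta)^+$ vanishes near $\RR^2\setminus O$, and we may let $\eta\downarrow0$.

\subsection{The tree}

\begin{proof}[Proof of Theorem~\ref{T:tree}]
\emph{Step 1: $\cA$ is dense.} We extract a monotone piece of a function, in the manner of \cite{BT}. Let $f\in\cH$ be nonzero. After a change of sign, $|E_s|>0$ for some good level $s>0$. Let $A$ be a component of $E_s$. For good $t\in(0,s)$, let $D_t$ be the saturation of the component of $E_t$ that contains $A$. These domains decrease with $t$, so we may define
\[
g_A(z)=\int_0^s\mathbf 1_{D_t}(z)\,dt .
\]
By Lemma~\ref{L:levels}(b), each point lies on at most one $\partial D_t$. Hence $g_A$ is continuous, by dominated convergence. It vanishes off $\Omega$ and equals $s$ almost everywhere on $A$.

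By \eqref{eq:acmm}, $|\nabla(\mathbf 1_{E_t}-\mathbf 1_{D_t})|\le|\nabla\mathbf 1_{E_t}|$. Integrating over the levels gives $|\nabla(f-g_A)|\le|\nabla f|\,dz$ as measures. So $g_A\in H^1_0(\Omega)$ and $\cE(f-g_A)\le\cE(f)$, that is,
\[
2\cE(f,g_A)\ge\cE(g_A)>0 .
\]
This holds for each component $A$, and $g_{FA}=g_A\circ F^{-1}$. The sum over the finite orbit of $A$ is therefore an element of $\cA$ that is not orthogonal to $f$.

\emph{Step 2: $\Gamma$ is a dendrite.} Let $Q(z)\ne Q(z')$. Choose $f\in\cA$ with $f(z)\ne f(z')$, and a good level $t$ strictly between these values. Near $z$ and near $z'$, every term in the first identity of \eqref{eq:acmm} for $E_t$ is constant, and finitely many are nonzero. Group the terms by orbits. There is then an orbit $D,FD,\dots,F^{q-1}D$ for which $\chi=\sum_{j<q}\mathbf 1_{F^jD}$ satisfies $\chi(z)\ne\chi(z')$.

The function $\chi$ is invariant, and is locally constant off $\Sigma=\bigcup_jF^j\partial D$. By Lemma~\ref{L:levels}(c), $Q(\Sigma)$ is a single point $x$. It differs from $Q(z)$ and $Q(z')$, since $f(x)=t$. For every $g\in\cA$, property \eqref{eq:extend} gives $(g-g(x))\chi\in\cA$. Dividing by $g-g(x)$ where it is nonzero shows that $\chi$ descends to a continuous integer-valued function on $\Gamma\setminus\{x\}$. Hence $x$ separates $Q(z)$ from $Q(z')$.

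\emph{Step 3: the measure $\lambda$.} For $f\in\cA$ put $\mu_f=Q_*(|\nabla f|^2dz)$. It has no atoms, because $\nabla f=0$ almost everywhere on each level set. For $x\preceq y$ in $\Gamma^\circ$ and $I=[x,y]$, put $f_I=f\circ\pi_I-f(x)$. Applying \eqref{eq:extend} to $f-f\circ\pi_I$ gives
\[
f_I\in\cA,\qquad\nabla f_I=\mathbf 1_{Q^{-1}(I)}\nabla f .
\]
Define $r(x,y)=\sup\{(f(y)-f(x))^2:f\in\cA,\ \cE(f)\le1\}$, which is positive for $x\ne y$. We have $f_I=f(y)-f(x)$ on $S_y$. The Sobolev inequality $4\pi\|f_I\|^2\le\|\nabla f_I\|_{L^1}^2$ and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:iso}
4\pi|S_y|\,r(x,y)\le m((x,y)).
\end{equation}
In particular $r$ is finite. Applying the definition of $r$ to $f_I$ gives
\begin{equation}\label{eq:increment}
(f(y)-f(x))^2\le r(x,y)\,\mu_f([x,y]).
\end{equation}

Let $x\prec y\prec p$ in $\Gamma^\circ$. By \eqref{eq:increment} and Cauchy--Schwarz, $r(x,p)\le r(x,y)+r(y,p)$. Conversely, take nearly optimal functions localized on $[x,y]$ and on $[y,p]$. Scale each so that its increment equals its energy; these numbers are then close to $r(x,y)$ and $r(y,p)$. For the sum of the two functions, both the increments and the energies add. Hence $r(x,p)=r(x,y)+r(y,p)$.

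By \eqref{eq:iso}, the strictly increasing function $r(o,\cdot)$ is continuous on each arc $[o,y]\subset\Gamma^\circ$. Its Stieltjes measures on these arcs are consistent, and they define $\lambda$.

\emph{Step 4: proof of (1).} By \eqref{eq:increment}, every $f\in\cA$ is absolutely continuous with respect to $\lambda$ on these arcs, and $(f')^2\lambda\le\mu_f$.

For $y\in\Gamma^\circ\setminus\{o\}$ put $r=r(o,y)$ and $e_y(p)=\lambda([o,p\wedge y])$. Choose $f_n\in\cA$, localized on $[o,y]$, with $f_n(y)=r$ and $\cE(f_n)\to r$. Then
\[
\int_{[o,y]}(f_n'-1)^2d\lambda\le\cE(f_n)-r\to0 .
\]
So $f_n\to e_y$ uniformly, $e_y\in\cA$, and $\cE(e_y)\le r=e_y(y)$. Evaluation at $y$ is a functional of norm $\sqrt r$. The equality case of Cauchy--Schwarz then gives $\cE(e_y,f)=f(y)$ for $f\in\cA$. In particular,
\[
\cE(e_x,e_y)=\lambda([o,x]\cap[o,y]).
\]
Thus $\mathbf 1_{[o,y]}\mapsto e_y$ extends to a linear isometry $\cI:L^2(\lambda)\to\cH$. If $\psi$ is supported in $\Lambda_n$, then $\cI\psi(p)=\int_{[o,p]}\psi\,d\lambda$ for all $p\in\Gamma$, because $\lambda(\Lambda_n)<\infty$.

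Now let $f\in C(\Gamma)$ satisfy $f(y)=\int_{[o,y]}\psi\,d\lambda$ on $\Gamma^\circ$, with $\psi\in L^2(\lambda)$. Write $[o,p]\cap\Lambda_n=[o,p_n]$. Then $p_n\to p$, so $\cI(\psi\mathbf 1_{\Lambda_n})(p)=f(p_n)\to f(p)$. Hence $f=\cI\psi\in\cA$. Every $f\in\cA$ is of this form, so $\cI$ is onto by Step 1. For $f\in\cA$, the measures $(f')^2\lambda\le\mu_f$ have the same mass and are equal. Density gives \eqref{eq:energy} on $\cH$.

We record a consequence. Let $u\in\cH$, $\kappa\in C(\Gamma)$ and $\phi\in L^\infty(\Omega)$. Then
\begin{equation}\label{eq:green}
\int\kappa\nabla u\cdot\nabla f\,dz=\int\phi f\,dz\ \text{ for all }f\in\cH
\quad\Longleftrightarrow\quad
\kappa(x)u'(x)=\int_{S_x}\phi\,dz\quad\lambda\text{-a.e.}
\end{equation}
Indeed, it suffices to test with $f=e_y$. The first integral is $\int_{[o,y]}\kappa u'\,d\lambda$, by polarizing \eqref{eq:energy}. The second is $\int_{[o,y]}(\int_{S_x}\phi\,dz)\lambda(dx)$, by Fubini's theorem.

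\emph{Step 5: proof of (2).} Sum \eqref{eq:iso} over fine partitions of an arc. Since $p\mapsto|S_p|$ is monotone and $\lambda$ has no atoms, we obtain
\[
4\pi\int_{[x,y]}|S_p|\,\lambda(dp)\le m((x,y)).
\]
By monotone convergence this holds for all $x\preceq y$ in $\Gamma$. So $g(y)=\int_{[o,y]}f'd\lambda$ is defined everywhere, and $|g(y)-g(x)|\le Cm([x,y]\setminus\{x\})$ for all $x,y$. The right side tends to zero as $y\to x$. Thus $g$ is continuous, and $f=g$ by (1).

\emph{Step 6: proof of (3).} Let $r=\lambda([o,y])$. For almost every $t\in(0,r)$, the set $\{e_y>t\}$ is one of the sets $S$ in (3). By \eqref{eq:coarea}, any admissible $\rho$ satisfies $r\le\int\rho|\nabla e_y|\le\|\rho\|\sqrt r$.

Conversely, take a smooth $\phi$ with integral one, supported in the interior of $S_y$. For $\psi\in C_c^1(\RR^2)$, let $w_\psi\in C^2(\overline\Omega)$ solve
\[
-\Delta w_\psi=\phi+\psi-\psi\circ F^{-1}\ \text{ in }\Omega,\qquad w_\psi=0\ \text{ on }\partial\Omega .
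\]
For $S$ as in (3), invariance and the Gauss--Green formula give $\int_{\partial^*S}|\nabla w_\psi|\,d\ell\ge1$. Since $\partial^*S$ avoids the density points of $S_y$, the function $|\nabla w_\psi|$ remains admissible when set to zero at those points. So the infimum is at most $\int_{\Omega\setminus S_y}|\nabla w_\psi|^2$.

The orthogonal complement in $H_0^1(\Omega)$ of the linear space $\{w_\psi-w_0\}$ is exactly $\cH$. Hence the $w_\psi$ approximate the orthogonal projection $u$ of $w_0$ onto $\cH$. By \eqref{eq:green}, $u'(x)=\int_{S_x}\phi$. This equals one for $x\prec y$, and zero when $x$ and $y$ are incomparable. By \eqref{eq:energy}, $\int_{\Omega\setminus S_y}|\nabla u|^2=r$.
\end{proof}

\subsection{The effective potential and the limiting process}

Let $V=V_\Omega$ be the minimizer of $\int_\Omega|\nabla V+b|^2dz$ over $\cH$. It satisfies $\cE(V,f)=\int f\dv b\,dz$ for all $f\in\cH$. By \eqref{eq:green} and Theorem~\ref{T:tree}(2), $V$ is continuous and
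\begin{equation}\label{eq:V}
V(y)=\int_{[o,y]}\Bigl(\int_{S_x}\dv b\,dz\Bigr)\lambda(dx).
\end{equation}
Lemma~\ref{L:parallel} strengthens the orthogonality relation that defines $V$. For $f\in\cH$ and every locally bounded invariant $g\in H^1_{\rm loc}$,
\begin{equation}\label{eq:module}
\int g\,(b+\nabla V)\cdot\nabla f\,dz=0 .
\end{equation}

Put $\varrho=e^{-V/\beta}$. For $\alpha>0$ and $\phi\in L^\infty(\Omega)$, let $u=R_\alpha\phi$ be the unique element of $\cH$ with
\begin{equation}\label{eq:sym}
\int(\alpha uf+\beta\nabla u\cdot\nabla f)\varrho\,dz=\int\phi f\varrho\,dz,\qquad f\in\cH .
\end{equation}
Let $C_o(\Gamma)$ be the space of continuous functions that vanish at $o$.

\begin{lemma}\label{L:resolvent}
The function $R_\alpha\phi$ belongs to $\cA$. It is the unique $u\in\cH$ such that
\begin{equation}\label{eq:nonsym}
\int(\alpha uf+\beta\nabla u\cdot\nabla f-f\,b\cdot\nabla u)\,dz=\int\phi f\,dz,\qquad f\in\cA .
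\end{equation}
On $C_o(\Gamma)$, the operators $R_\alpha$ form the resolvent of a strongly continuous positive contraction semigroup.
\end{lemma}

\begin{proof}
Multiplication by $\varrho$ is a bijection of $\cA$, and $\beta\nabla(f\varrho)=\varrho(\beta\nabla f-f\nabla V)$. Replace $f$ by $f\varrho$ in \eqref{eq:nonsym} and use \eqref{eq:module}. The result is \eqref{eq:sym} for $f\in\cA$, so the two problems are equivalent by density.

If $0\le\phi\le1$, testing \eqref{eq:sym} with $u^-$ and $(\alpha u-1)^+$ gives $0\le\alpha u\le1$. So $u$ is bounded whenever $\phi$ is. By \eqref{eq:green}, $\beta\varrho(x)u'(x)=\int_{S_x}(\phi-\alpha u)\varrho\,dz$, and Theorem~\ref{T:tree}(2) gives $u\in\cA$. The resolvent identity follows from \eqref{eq:sym}.

By the Hille--Yosida theorem, it remains to show that $v=\alpha R_\alpha f\to f$ uniformly as $\alpha\to\infty$, for a dense set of $f$. Take $f\in\cA$ with $f'$ supported in a finite subtree $\Lambda$. Such functions form an algebra that contains the $e_y$ and so separates points. They are therefore dense in $C_o(\Gamma)$.

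Testing with $v-f$ shows that $v\to f$ in $L^2$ and that $\int\varrho|\nabla v|^2\le\int\varrho|\nabla f|^2$. Hence $v\to f$ in $\cH$, and $M=\max_\Lambda|v-f|\to0$. The function $g=(v-f-M)^+\in\cA$ vanishes on $\Lambda$, so $f'g'=0$. Testing with $g$ gives
\[
\alpha\int(v-f)g\varrho\,dz+\beta\int|\nabla g|^2\varrho\,dz=0 .
\]
Thus $g=0$. The same argument for $-f$ yields $\|v-f\|_\infty\le M$.
\end{proof}

\begin{definition}\label{D:Y}
The process $Y$ is the Feller process on $\Gamma$, absorbed at $o$, whose resolvent on $C_o(\Gamma)$ is $R_\alpha$. Before absorption it is reversible with respect to $\varrho\,m$, with Dirichlet form $\beta\int(f')^2\varrho\,d\lambda$. By \eqref{eq:green}, a function $u\in\cA$ is in the domain of its generator $\cL$, with $\cL u\in C_o(\Gamma)$, exactly when
\begin{equation}\label{eq:gluing}
\beta\varrho(x)u'(x)=-\int_{S_x}(\cL u)\,\varrho\,dz\qquad\text{for $\lambda$-almost every }x.
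\end{equation}
\end{definition}

On a finite tree, differentiating \eqref{eq:gluing} along an edge gives the generator on that edge. Taking its jump at a vertex gives the gluing condition, with a delay proportional to the area of the fiber over the vertex. The formula remains meaningful when vertices accumulate.

\section{Analysis of the numerical method}\label{S:analysis}

We now state the convergence results. In the first two, the map $F$ is fixed.

\begin{theorem}\label{T:process}
Assume Condition~\ref{C:local}, and let $Z$ be the stopped chain started at any $z\in\Omega$. As $\delta\downarrow0$, the process $Q(Z_{\lfloor t/\delta\rfloor})$ converges in law, in the Skorokhod space $D([0,\infty);\Gamma)$, to $Y$ started at $Q(z)$. The paths of $Y$ are continuous. Moreover, for $\alpha>0$ and every bounded Borel $\phi$ vanishing off $\Omega$,
\begin{equation}\label{eq:discount}
\delta\sum_{n\ge0}(1+\alpha\delta)^{-n-1}\EE_z\phi(Z_n)\longrightarrow R_\alpha\phi(Q(z))\qquad\text{uniformly in }z.
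\end{equation}
\end{theorem}

By \eqref{eq:sym}, the limit in \eqref{eq:discount} depends only on the conditional mean of $\phi$ given $Q$ under Lebesgue measure. In this sense the chain equidistributes on the fibers, even if $F$ is not ergodic on them.

\begin{theorem}\label{T:gibbs}
Assume Condition~\ref{C:global}. There is a continuous $V\in H^1_{\rm loc}(\RR^2)$, independent of $\beta$ and with $V\circ F=V$, that agrees up to a constant with $V_\Omega$ on each sufficiently large sublevel set $\Omega$ of $W$. For small $\delta$, the chain \eqref{eq:chain} has a unique invariant probability measure. Its density satisfies
\[
p_\delta\longrightarrow\frac{e^{-V/\beta}}{\int e^{-V/\beta}dz}\qquad\text{in }L^1(\RR^2)\text{ as }\delta\downarrow0 .
\]
\end{theorem}

\begin{theorem}\label{T:graph}
Let $U$ be a real analytic Morse function that tends to infinity and has finitely many critical points, including a saddle. Let $b=-\nabla U$ and $\Omega=\{U<U_0\}$, with $U_0$ above all critical values. Let $F_h$ be smooth area-preserving diffeomorphisms of $\RR^2$ such that $F_h=\mathrm{id}+hJ\nabla U+O(h^2)$ in every $C^j$ norm on a fixed neighborhood of $\overline\Omega$. Suppose that $h\to0$ and $\delta/h\to0$. Then, from every initial point, the projection of the stopped chain onto the graph of $U$ converges in law to the Freidlin--Wentzell diffusion stopped at level $U_0$. Here points outside $\Omega$ are projected to the vertex $\{U=U_0\}$.
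\end{theorem}

Section~\ref{S:conv} proves a convergence criterion that contains Theorem~\ref{T:process}. Theorems~\ref{T:gibbs} and \ref{T:graph} are proved in Sections~\ref{S:inv} and \ref{S:kam}.

\subsection{Estimates that do not depend on the map}

Let $G_\delta=e^{\beta\delta\Delta}$ and $T_\delta=\mathrm{id}+\delta b$. For $v\in L^2$ put $\cJ_\delta(v)=(\|v\|^2-\|G_\delta v\|^2)/(2\delta)$. Plancherel's theorem and the inequalities $xe^{-x}\le1-e^{-x}\le x$ give
\begin{equation}\label{eq:fourier}
\begin{gathered}
\beta\|\nabla G_\delta v\|^2\le\cJ_\delta(v),\qquad\|v-G_\delta v\|^2\le2\delta\cJ_\delta(v),\\
\Bigl|\frac1\delta\int(v-G_\delta v)f\,dz\Bigr|\le(2\beta\cJ_\delta(v))^{1/2}\|\nabla f\| .
\end{gathered}
\end{equation}
Suppose that $\cJ_\delta(v_\delta)$ is bounded and $v_\delta\to v$ weakly in $L^2$. Then $v\in H^1$, and
\begin{equation}\label{eq:weak}
\frac1\delta\int(v_\delta-G_\delta v_\delta)f\,dz\longrightarrow\beta\int\nabla v\cdot\nabla f\,dz,\qquad f\in H^1 .
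\end{equation}
This is clear for $f\in C_c^\infty$, and it extends by \eqref{eq:fourier}. The next lemma is a discrete form of Nash's estimate \cite{Nash}.

\begin{lemma}\label{L:nash}
Let $F$ be an area-preserving diffeomorphism, and let $b\in C^1$ have bounded derivative. For small $\delta$, any initial law and $n\ge1$, the density $p_n$ of the chain \eqref{eq:chain} satisfies $\|p_n\|^2\le C/\min(n\delta,1)$. The constant does not depend on $F$.
\end{lemma}

\begin{proof}
The Fourier transform of a probability density $q$ has modulus at most one. Under this constraint and for given $\|q\|$, the integral $\int e^{-2\beta\delta|\zeta|^2}|\hat q|^2d\zeta$ is largest when $|\hat q|$ is the indicator of a centered disc. Hence
\[
8\pi\beta\delta\|G_\delta q\|^2\le1-e^{-8\pi\beta\delta\|q\|^2}.
\]
Since $(1-e^{-x})^{-1}\ge x^{-1}+\frac12$, we get $\|G_\delta q\|^{-2}\ge\|q\|^{-2}+4\pi\beta\delta$. Transport by $T_\delta\circ F$ multiplies the squared norm by at most $1+C\delta$. Thus
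\[
\|p_{n+1}\|^{-2}\ge(1-C\delta)\|p_n\|^{-2}+4\pi\beta\delta,\qquad\|p_1\|^{-2}\ge8\pi\beta\delta,
\]
and the claim follows by iteration.
\end{proof}

\subsection{Convergence of the process}\label{S:conv}

Let $\cH$, $\cA$, $Q$ and $Y$ be associated with a map $F$ satisfying Condition~\ref{C:local}. Let $\delta_k\downarrow0$, and let $F_k$ be area-preserving $C^1$ diffeomorphisms, bounded in $C^1(\overline\Omega)$. Consider two hypotheses.
\begin{enumerate}
\item[(H1)] Each $f\in\cA$ is the limit, uniformly and in $H^1$, of continuous $F_k$-invariant functions $f_k\in H^1_0(\Omega)$.
\item[(H2)] Suppose that $v_k\to v\in H^1_0(\Omega)$ in $L^2(\RR^2)$ along a subsequence, and that $\int(v_k\circ F_k-v_k)\psi\,dz=O(\delta_k)$ for each $\psi\in C_c^\infty(\Omega)$. Then $v\in\cH$.
\end{enumerate}

\begin{proposition}\label{P:conv}
Under {\rm(H1)} and {\rm(H2)}, the stopped chains with map $F_k$ and step $\delta_k$ satisfy \eqref{eq:discount}. For every initial point $z$, the processes $Q(Z_{\lfloor t/\delta_k\rfloor})$ converge in law to $Y$ started at $Q(z)$.
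\end{proposition}

\begin{proof}
We write $\delta=\delta_k$. Cutting off $b$ outside a bounded set does not affect the stopped chains, so assume that $b$ has compact support. Let $u_k$ be the left side of \eqref{eq:discount}, and let $w_k=G_\delta u_k$. Then $\|u_k\|_\infty\le\|\phi\|_\infty/\alpha$, and at every point
\begin{equation}\label{eq:disc}
(1+\alpha\delta)u_k=\mathbf 1_\Omega\,(w_k\circ T_\delta\circ F_k)+\delta\phi .
\end{equation}

\emph{Step 1: compactness.} Multiply \eqref{eq:disc} by $u_k$ and integrate. Bound the first term on the right by $\frac12\|u_k\|^2+\frac12\|w_k\circ T_\delta\|^2$. Since $\|w_k\|^2=\int(w_k\circ T_\delta)^2\det DT_\delta\,dz$, we obtain
\begin{equation}\label{eq:apriori}
\alpha\|u_k\|^2+\cJ_\delta(u_k)+\frac12\int(w_k\circ T_\delta)^2\dv b\,dz\le\int\phi u_k\,dz+C\delta .
\end{equation}
Thus $\cJ_\delta(u_k)$ is bounded. By \eqref{eq:fourier} and Rellich's theorem, along a subsequence $u_k$ and $w_k$ converge in $L^2$ to some $u\in H_0^1(\Omega)$, and $w_k\to u$ weakly in $H^1$.

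\emph{Step 2: identification of the limit.} For $f\in H^1(\RR^2)$ put
\[
B_k(f)=\frac1\delta\int(u_k-w_k\circ T_\delta)f\,dz
=\frac1\delta\int(u_k-w_k)f\,dz-\int_0^1\!\!\int f\,b\cdot(\nabla w_k)\circ T_{s\delta}\,dz\,ds .
\]
By \eqref{eq:fourier} and \eqref{eq:weak}, $|B_k(f)|\le C\|f\|_{H^1}$, and
\[
B_k(f_k)\to\int(\beta\nabla u\cdot\nabla f-f\,b\cdot\nabla u)\,dz\qquad\text{whenever }f_k\to f\text{ in }H^1 .
\]
For $\psi\in C_c^\infty(\Omega)$, the functions $\psi_k=\psi\circ F_k^{-1}$ are bounded in $H^1$. Testing \eqref{eq:disc} with $\psi$ gives
\[
\int(u_k\circ F_k-u_k)\psi\,dz=\delta B_k(\psi_k)+O(\delta)=O(\delta).
\]
So $u\in\cH$ by (H2). Testing instead with the invariant functions $f_k$ of (H1) gives $\alpha\int u_kf_k+B_k(f_k)=\int\phi f_k$. In the limit this is \eqref{eq:nonsym}. Hence $u=R_\alpha\phi\in\cA$, and the whole sequence converges.

Taking $f=u$ in \eqref{eq:nonsym} gives
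\[
\alpha\|u\|^2+\beta\|\nabla u\|^2+\frac12\int u^2\dv b\,dz=\int\phi u\,dz .
\]
Comparison with \eqref{eq:apriori} and \eqref{eq:fourier} yields $\limsup\|\nabla w_k\|\le\|\nabla u\|$. So $w_k\to u$ strongly in $H^1$. It follows that
\begin{equation}\label{eq:smallgrad}
\sqrt\delta\,\|\nabla w_k\|_\infty\to0 .
\end{equation}
Indeed, $\|D^2w_k\|_\infty\le C/\delta$. If \eqref{eq:smallgrad} failed, there would be discs of radius comparable to $\sqrt\delta$ on which $\int|\nabla w_k|^2$ stays bounded below. This contradicts strong convergence.

\emph{Step 3: invariant barriers.} To prove uniform convergence, it suffices to show that
\begin{equation}\label{eq:limsup}
\limsup_k u_k(z_k)\le u(z)\qquad\text{whenever }\Omega\ni z_k\to z,
\end{equation}
along any subsequence, and to apply this also to $-\phi$. Put $c=u(z)$, and take $\eta>0$ small enough that $0\notin[c+2\eta,c+3\eta]$. Let $f_k\to u$ be given by (H1). By equicontinuity there is $r_0>0$ such that $|f_k(p)-f_k(p')|<\eta$ whenever $|p-p'|\le r_0$.

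Since $\|w_k-f_k\|_{H^1}\to0$, formula \eqref{eq:coarea} provides good levels $t_k\in(c+2\eta,c+3\eta)$ of $f_k$ whose sets $E^k=E_{t_k}$ satisfy
\[
\sum_{D\in\cD(E^k)}\int_{\partial D}\bigl(|\nabla w_k-\nabla f_k|+|w_k-f_k|\bigr)d\ell\to0 .
\]
Keep the finitely many $D\in\cD(E^k)$ with $|D|\ge\pi r_0^2$. Let $\Sigma_k$ be the union of their boundaries, and let $\chi_k$ be the sum of $s_D\mathbf 1_D$ over them. Both are $F_k$-invariant. The retained curves have length at least $2\pi r_0$, so Lemma~\ref{L:levels}(a) gives
\begin{equation}\label{eq:oncurve}
\sup_{\Sigma_k}|w_k-t_k|\to0 .
\end{equation}

Every point of a discarded domain is within $r_0$ of its boundary, and so satisfies $|f_k-t_k|<\eta$. By \eqref{eq:acmm}, $\chi_k=\mathbf 1_{E^k}$ on the open set $\{|f_k-t_k|>\eta\}$, where both sides are locally constant. For large $k$ we have $f_k(z_k)<t_k-\eta$. Therefore
\[
O_k=\{p\notin\Sigma_k:\chi_k(p)=\chi_k(z_k)\}
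\]
is an invariant open set containing $z_k$, with $\partial O_k\subset\Sigma_k$ and $f_k\le c+4\eta$ on $O_k$.

Fix $K\ge3$, put $s=\sqrt{2\beta\delta}$, and let $N_k=\{\dist(\cdot,\Sigma_k)\le Ks\}$. For large $k$ we have $N_k\subset\Omega$, by equicontinuity and because $t_k$ stays away from zero. The map $T_\delta\circ F_k$ sends $N_k$ to within distance $CKs$ of $\Sigma_k$. Hence \eqref{eq:disc}, \eqref{eq:smallgrad} and \eqref{eq:oncurve} give
\begin{equation}\label{eq:nearcurve}
\sup_{N_k}|u_k-t_k|\to0 .
\end{equation}
If $\Sigma_k$ is empty, then $N_k$ is empty and $O_k=\RR^2$, and the time $\sigma$ below is infinite.

\emph{Step 4: the chain rarely jumps over the barrier.} Start the stopped chain at $z_k$. Let $\sigma$ be the first $n$ with $Z_n\in N_k$ or $Z_n\notin O_k$. Suppose that $n<\sigma$ and $Z_n\in\Omega$. Then $p=F_k(Z_n)\in O_k$. Write $\dist(p,\Sigma_k)=ds$, and take $k$ so large that $\delta\|b\|_\infty\le s$.

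If $Z_{n+1}\notin O_k\cup N_k$, the segment from $p$ to $Z_{n+1}$ meets $\Sigma_k$, so its length is at least $(d+K)s$. This forces $|\xi_n|\ge d+K-1$, an event of probability $e^{-(d+K-1)^2/2}$. On the other hand, $N_k$ contains the disc of radius $s$ about a point of $\Sigma_k$ nearest to $p$. The chain lands in this disc with probability at least $\frac12e^{-(d+2)^2/2}$. The ratio of the two bounds is at most $2e^{-(K-3)^2/2}$. Summing over $n$,
\begin{equation}\label{eq:overshoot}
\mathbb P(\sigma<\infty,\ Z_\sigma\notin N_k)\le2e^{-(K-3)^2/2}.
\end{equation}

Let $\theta\in(0,1)$ and $n=\lceil\theta/\delta\rceil$. By \eqref{eq:disc}, the conditional mean increments of $u_k(Z_j)$ are $O(\delta)$. So for large $k$,
\[
u_k(z_k)\le\EE u_k(Z_{\min(\sigma,n)})+C\theta .
\]
On $\{\sigma>n\}$ we have $u_k(Z_n)\le c+4\eta+|u_k-f_k|(Z_n)$. Both $u_k$ and $f_k$ vanish off $\Omega$, and on $\Omega$ the law of the stopped chain is dominated by that of the free chain. Lemma~\ref{L:nash} therefore gives
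\[
\EE|u_k-f_k|(Z_n)\le C\theta^{-1/2}\|u_k-f_k\|\to0 .
\]
On $\{\sigma\le n\}$ we use \eqref{eq:nearcurve} and \eqref{eq:overshoot}. Altogether,
\[
\limsup_k u_k(z_k)\le c+4\eta+C\theta+Ce^{-(K-3)^2/2}.
\]
Letting $K\to\infty$ and $\theta,\eta\to0$ proves \eqref{eq:limsup}, and hence \eqref{eq:discount}.

\emph{Step 5: convergence in law.} Let $\phi\in C_o(\Gamma)$, and let $P_k$ be the transition operator of the stopped chain. We have shown that, uniformly on $\RR^2$,
\[
u_k\to u\circ Q,\qquad\delta^{-1}(P_k-1)u_k=\alpha u_k-\phi\to(\cL u)\circ Q .
\]
Up to additive constants, such functions $u$ exhaust the domain of $\cL$. This is the generator criterion for convergence of projected Markov chains to a Feller process in the Skorokhod space \cite[Theorems 1.6.5 and 4.2.12]{EK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:process}]
Take $F_k=F$, so that (H1) is trivial. In (H2), passing to the limit gives $v\circ F=v$ on $\Omega$. Since $\|v\circ F\|=\|v\|$, the function $v\circ F$ vanishes off $\Omega$, and $v\in\cH$. Thus Proposition~\ref{P:conv} applies.

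Before stopping, $\max_{n\le t/\delta}|Z_{n+1}-F(Z_n)|\to0$ in probability. The map $Q$ is uniformly continuous and $Q\circ F=Q$. Hence the jumps of the projected chain vanish in the limit, and $Y$ has continuous paths.
\end{proof}

\subsection{The invariant measure}\label{S:inv}

\begin{proof}[Proof of Theorem~\ref{T:gibbs}]
We have $W(z)=W(F(z))\le C(1+|F(z)|^2)$. Taylor's formula and Condition~\ref{C:global} then give, for small $\delta$ and some $c'>0$,
\[
\EE_zW(Z_1)\le(1-c'\delta)W(z)+C\delta .
\]
The chain has a continuous positive transition density. So it has a unique invariant probability measure, whose density satisfies $\int Wp_\delta\le C$. By Lemma~\ref{L:nash}, $\|p_\delta\|\le C$.

Let $q_\delta$ be the density obtained by transporting $p_\delta$ by $T_\delta\circ F$. Then $p_\delta=G_\delta q_\delta$ and $\|q_\delta\|^2\le(1+C\delta)\|p_\delta\|^2$, so $\cJ_\delta(q_\delta)\le C$. By \eqref{eq:fourier}, $p_\delta$ is bounded in $H^1$ and $\|q_\delta-p_\delta\|\to0$. Using tightness, along a subsequence $p_\delta$ converges in $L^1$ and in $L^2_{\rm loc}$ to a probability density $p\in H^1$. Passing to the limit in the definition of $q_\delta$ gives $p\circ F=p$.

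The function $W$ has no critical points outside a compact set. So for large $a$, the set $\Omega=\{W<a\}$ is an invariant smooth Jordan domain. For $f$ in the corresponding space $\cH$, invariance of $f$ gives
\[
\frac1\delta\int(q_\delta-G_\delta q_\delta)f\,dz=\int\frac{f\circ T_\delta-f}{\delta}\,(p_\delta\circ F^{-1})\,dz .
\]
The difference quotients have support in a fixed compact set and converge to $b\cdot\nabla f$ in $L^2$. By \eqref{eq:weak},
\begin{equation}\label{eq:stationary}
\int(\beta\nabla p-p\,b)\cdot\nabla f\,dz=0,\qquad f\in\cH .
\end{equation}

Apply Lemma~\ref{L:parallel} to $p$ and $(a'-W)^+$, for $a'>a$. It shows that $\nabla p$ is parallel to $\nabla W$ near $\partial\Omega$. There $p$ is an $H^1$ function of the single variable $W$, so it is continuous and has a constant value $c_0\ge0$ on $\partial\Omega$. With $\varrho=e^{-V_\Omega/\beta}$, put
\[
\tilde p=\min\bigl(p,(c_0+1)\max\varrho\bigr),\qquad f=\mathbf 1_\Omega\min(\tilde p/\varrho-c_0,\,1).
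\]
Then $f\in\cH$, and $\tilde p=p$ on $\Omega\cap\{f<1\}$, outside of which $\nabla f=0$. Use \eqref{eq:stationary}, and then \eqref{eq:module} with $g=\tilde p$, to obtain
\[
0=\int(\beta\nabla\tilde p+\tilde p\,\nabla V_\Omega)\cdot\nabla f\,dz=\beta\int\varrho\,|\nabla f|^2dz .
\]
Thus $f=0$, which means that $p=c_0e^{-V_\Omega/\beta}$ on $\Omega$.

This holds for all large $a$, and $c_0>0$ because $\int p=1$. Hence the functions $V_\Omega$ agree up to constants on their common domains. They define a continuous invariant function $V$ on the plane, up to a constant. It depends neither on $\beta$ nor on the subsequence, because the $V_\Omega$ do not. The normalization determines $p$, so the whole family converges.
\end{proof}

\subsection{The case of a vanishing fast step}\label{S:kam}

We use the KAM theorem with Whitney smoothness \cite{La,Po}; see \cite{Sh} for the version for maps. Let $\Phi_0(\theta,I)=(\theta+\nu(I),I)$, where $\nu$ is analytic with $\nu'\neq0$ on $[a_1,a_2]$, and let $\eta>0$. Suppose that $\Phi$ is an exact area-preserving map, sufficiently close to $\Phi_0$ in $C^\infty$ on a neighborhood of $\mathbb T\times[a_1,a_2]$. Then there are a compact set $K\subset[a_1,a_2]$ whose complement has measure at most $\eta$, and an embedding $\Psi$ of this annulus with $\|\Psi-\mathrm{id}\|_{C^1}\le\eta$, such that $\Psi(\mathbb T\times\{I\})$ is $\Phi$-invariant for every $I\in K$.

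\begin{proof}[Proof of Theorem~\ref{T:graph}]
Let $\varphi_t$ be the flow of $J\nabla U$. We apply Proposition~\ref{P:conv} with $F=\varphi_1$.

\emph{The limiting process.} Every edge of the graph of $U$ on $\overline\Omega$ has an end at a saddle level, where the period diverges. So on each edge the frequency $\nu$ is analytic and nonconstant, and $\nu'$ has isolated zeros. In particular, $F$ satisfies Condition~\ref{C:local}. By Lemma~\ref{L:parallel},
\[
\cH=\{f\in H^1_0(\Omega):J\nabla U\cdot\nabla f=0\}.
\]
The continuous elements of this space are constant on the connected components of level sets, and they separate these components. Thus $\Gamma$ is the usual graph, and $V=U-U_0$ on $\Omega$.

Parametrize the edge $i$ by $x=U$, and put $A_i(x)=\oint|\nabla U|\,d\ell$ and $\tau_i(x)=\oint|\nabla U|^{-1}d\ell$. The coarea formula gives $\lambda(dx)=dx/A_i(x)$ and $m(dx)=\tau_i(x)\,dx$. Then \eqref{eq:gluing} gives the generator
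\[
\frac{\beta}{\tau_i}\,e^{x/\beta}\frac{d}{dx}\Bigl(e^{-x/\beta}A_i\frac{d}{dx}\Bigr)
\]
on the edges, with $\sum_i\pm A_i\,du/dx=0$ at interior vertices. So $Y$ is the stopped Freidlin--Wentzell diffusion.

\emph{Verification of (H2).} For $\psi\in C_c^\infty(\Omega)$ we have $\psi\circ F_h^{-1}-\psi=-hJ\nabla U\cdot\nabla\psi+O(h^2)$. Divide the relation in (H2) by $h$ and use $\delta/h\to0$. This gives $J\nabla U\cdot\nabla v=0$, so $v\in\cH$.

\emph{Verification of (H1).} The functions that can be approximated form a subspace of $\cA$ that is closed for the norm $\|\cdot\|_\infty+\|\cdot\|_{H^1}$. Since the graph is finite, $\cI(f'\mathbf 1_{\Lambda_n})\to f$ in this norm for each $f\in\cA$. On $\Lambda_n$ the measure $\lambda$ is finite. So it suffices to treat $f$ with $f'$ smooth and supported inside a segment of one edge on which $\nu'\ne0$.

Use action-angle coordinates on the corresponding annulus, with the enclosed area $I\in[a_1,a_2]$ as action. Then
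\[
f=\int\gamma(I)\mathbf 1_{D^0_I}\,dI,\qquad\gamma\in C_c^\infty((a_1,a_2)),
\]
where $D_I^0$ is the interior of the circle of action $I$. Let $N=\lfloor1/h\rfloor$. By consistency, $F_h^j-\varphi_{jh}\to0$ in $C^\infty$ near $\overline\Omega$, uniformly in $0\le j\le N$. In particular, $\Phi=F_h^N\to\varphi_1$. The map $\Phi$ is exact on the annulus, because it preserves area in the whole plane. Apply the KAM theorem with $\eta=\eta(h)\to0$ slowly enough, and set
\[
\tilde f_h=\int_K\gamma(I)\mathbf 1_{D_I}\,dI,
\]
where $D_I$ is the interior of $\Psi(\mathbb T\times\{I\})$.

This function is Lipschitz and $\Phi$-invariant. It is locally constant off the image of $\Psi$, and $\tilde f_h(\Psi(\theta,I))=\int_{K\cap(I,a_2)}\gamma$. Hence $\tilde f_h\to f$ uniformly and in $H^1$. Finally,
\[
f_h=\frac1N\sum_{j=0}^{N-1}\tilde f_h\circ F_h^j
\]
is $F_h$-invariant, and it is supported in $\Omega$ for small $h$. The maps $F_h^j$ are uniformly $C^1$-close to the maps $\varphi_{jh}$, which preserve the smooth function $f$. So $f_h\to f$ uniformly and in $H^1$. This proves (H1), and Proposition~\ref{P:conv} completes the proof.
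\end{proof}

\end{document}
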